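# Sharp Curvature Bounds for Differentiable Perturbed Optimizers

Claude

*Autonomous unpublished manuscript*

## Abstract

A discrete solver becomes a differentiable layer when its output is averaged over noisy inputs. Berthet et al. (2020) proved that the resulting perturbed maximum is smooth and strictly convex, but gave no lower bound on its curvature. We prove one that is free of the dimension and of the number of vertices: at every point, the perturbed maximum lies above a tangent log-sum-exp function. In particular, the Jacobian of the layer dominates a multiple of the covariance of the perturbed solutions. For noise with independent coordinates, we find the necessary and sufficient condition for such a bound, and the best constant within a factor 3. For Gaussian noise, we find the best constant *for each polytope* within a factor 2. We also treat all log-concave noise. As a consequence, Fenchel-Young losses have fast finite-sample rates without any strong convexity assumption. For Gaussian noise and finite model classes, these rates are minimax optimal on every polytope.

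## 1 Introduction

Sorting, selecting the $k$ largest scores and finding a shortest path are piecewise constant operations, so gradients cannot pass through them. Berthet et al. (2020) replace such an operation by its expectation under a random perturbation of the input. Their main structural result (Proposition 2.2) shows that this expectation is the gradient of a smooth and strictly convex function, the perturbed maximum.

The smoothness in that result is quantitative, but the strict convexity is not. Yet lower bounds on curvature are what prevent gradients from vanishing and control the error of a fitted model. For the softmax, the answer is classical: at unit temperature, the Jacobian equals the covariance of the sampled label. We show that this identity extends to general polytopes as an inequality, and we determine its constant.

**Related work.** Upper bounds on the Hessian of a perturbed maximum are well studied (Duchi et al., 2012; Abernethy et al., 2014). For estimation with Fenchel-Young losses (Blondel et al., 2020), Berthet et al. (2020) and Lin et al. (2026) prove asymptotic normality, with a limiting covariance that involves the inverse Hessian. The covariance of the perturbed solutions also appears in the work of Wei (2026) on linear bandits.

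The closest lower bounds come from optimal transport, since the perturbed maximum is a restriction of the Kantorovich functional whose source is the noise. Kitagawa et al. (2019) bound the Hessian of this functional through a Cheeger inequality, with a constant that degenerates as the least likely vertex loses mass. Variance inequalities avoid this defect (Delalande, 2022; Delalande and Mérigot, 2023). In the form of Letrouit and Mérigot (2024, Theorem 2.1), they give the Jacobian bound below with constant $eR\operatorname{diam}(Q)$, for a polytope of radius $R$ and log-concave noise on a compact convex set $Q$. This constant grows like $\sqrt d$ for uniform noise, and it is infinite for Gaussian and Gumbel noise. For strongly log-concave sources on $\mathbb R^d$, the same authors use truncation, which costs a logarithm and dimension-dependent constants.

More recently, Letrouit and Manole (2026) and Ruan (2026) obtained dimension-free bounds on the variance of a difference of transport potentials, for strongly log-concave sources, in terms of the squared Wasserstein distance between the targets. On a finite set, that squared distance is of first order in the input while the variance is of second order, so these estimates do not directly bound the Jacobian. Our log-concave case is the one nearest to this literature. We know of no counterpart to our results for independent or Gaussian noise.

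**Contributions.** Our results are as follows.

- We strengthen strict convexity to a global, dimension-free comparison with log-sum-exp. It bounds the Jacobian from below by a covariance, and the Fenchel-Young loss from above by a relative entropy.

- For independent coordinates, we characterize the noise distributions for which the comparison holds on all polytopes. No log-concavity or smoothness is needed.

- For Gaussian noise, we show that on each polytope the best constant equals the smoothness constant, up to a factor 2.

- We derive fast rates for supervised learning, a matching lower bound, and a finite-sample counterpart of the asymptotic normality result of Berthet et al.

All proofs not given in the text are in Appendix A.

## 2 Curvature of perturbed maximizers

Let $\mathcal Y\subset\mathbb R^d$ be a finite set with at least two points, and let $\mathcal C$ be its convex hull. We write $D$ for the Euclidean diameter of $\mathcal C$, and $R$ for the radius of the smallest ball containing it. Set
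$$F(\theta)=\max_{y\in\mathcal C}\langle y,\theta\rangle,\qquad y^*(\theta)=\arg\max_{y\in\mathcal C}\langle y,\theta\rangle .$$
Throughout, the noise $Z\sim\mu$ has a density and a finite first moment.

**Definition 2.1.** For $\varepsilon>0$, let $p_\theta$ be the law of $Y=y^*(\theta+\varepsilon Z)$, and let $\Sigma_\theta$ be its covariance. The **perturbed maximum** and **perturbed maximizer** are
$$F_\varepsilon(\theta)=\mathbf E[F(\theta+\varepsilon Z)],\qquad y^*_\varepsilon(\theta)=\mathbf E_{p_\theta}[Y]=\nabla F_\varepsilon(\theta).$$
We write $J_\theta$ for the Jacobian of $y_\varepsilon^*$ at $\theta$, and $\Lambda$ for the Lipschitz constant of $y_1^*$. With $\Omega$ the Fenchel conjugate of $F_1$, the **Fenchel-Young loss** is
$$L_\varepsilon(\theta;y)=F_\varepsilon(\theta)+\varepsilon\Omega(y)-\langle\theta,y\rangle .$$

Since $F_\varepsilon(\theta)=\varepsilon F_1(\theta/\varepsilon)$, the conjugate of $F_\varepsilon$ is $\varepsilon\Omega$, and $y_\varepsilon^*$ is $\Lambda/\varepsilon$-Lipschitz.

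Call the noise *regular* if it has a positive $C^1$ density $e^{-\nu}$ with $M_\mu^2=\mathbf E\|\nabla\nu(Z)\|^2<\infty$. For regular noise and $\mathcal C$ with non-empty interior, Berthet et al. (2020, Proposition 2.2) show that $F_\varepsilon$ is strictly convex and twice differentiable, that $\Lambda\le M_\mu\max_{y\in\mathcal C}\|y\|$, and that $\Omega$ is strongly convex and of Legendre type. In particular, $y_\varepsilon^*$ is a bijection from $\mathbb R^d$ onto the interior of $\mathcal C$.

**The Gumbel-max identity.** On the simplex with Gumbel noise, $F_\varepsilon$ is a log-sum-exp function up to a constant. Therefore
$$F_\varepsilon(\theta+u)-F_\varepsilon(\theta)=\varepsilon\log\mathbf E_{p_\theta}\big[e^{\langle u,Y\rangle/\varepsilon}\big].$$
In general, $p_\theta$ is not an exponential family and this identity fails. Our main result is that one of its two inequalities survives after a change of temperature. We need two constants of the noise to state it.

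**Definition 2.2.** For a real random variable $X$ with density $\rho$ and distribution function $\Phi$, let $h(X)$ be the least $h$ such that
$$\Phi(1-\Phi)\le h\rho\quad\text{almost everywhere},$$
with $h(X)=\infty$ if there is none. The Poincaré constant $C_P$ of $Z$ is the least $C$ such that $\operatorname{Var}f(Z)\le C\,\mathbf E\|\nabla f(Z)\|^2$ for all smooth Lipschitz $f$.

Up to a factor 2, $h(X)$ is the inverse of the Cheeger constant of $X$ (Bobkov and Houdré, 1997). It equals 1 for the standard Gumbel, logistic and Laplace laws. It is finite for finite mixtures of Gaussians, and infinite for Student laws. Every log-concave law has $C_P<\infty$.

**Lower bounds on the curvature.**

**Theorem 2.1.** *Assume one of the following, and define $\kappa$ accordingly.*

- *(a) $Z$ has independent coordinates, $h=\max_i h(Z_i)<\infty$, and $\kappa=6hR$.*
- *(b) $Z$ is standard Gaussian and $\kappa=2\Lambda$. In this case $\kappa\le\sqrt{2/\pi}\,D$.*
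- *(c) $Z$ is log-concave and $\kappa=2\sqrt{C_P}\,R$.*

*Then, for all $\varepsilon>0$ and $\theta,u\in\mathbb R^d$,*
$$F_\varepsilon(\theta+u)-F_\varepsilon(\theta)\ \ge\ \kappa\varepsilon\,\log\mathbf E_{p_\theta}\Big[\exp\frac{\langle u,Y\rangle}{\kappa\varepsilon}\Big].\tag{1}$$
*For any noise and any $\kappa>0$, inequality (1) implies the following properties.*

*(i) The convexity of $F_\varepsilon$ has the explicit modulus*
$$F_\varepsilon(\theta+u)-F_\varepsilon(\theta)-\langle u,y_\varepsilon^*(\theta)\rangle\ \ge\ \frac{u^\top\Sigma_\theta u}{2\kappa\varepsilon+D\|u\|}.$$

*(ii) Wherever $y_\varepsilon^*$ is differentiable, $J_\theta\succeq\Sigma_\theta/(\kappa\varepsilon)$.*

*(iii) For every distribution $q$ on $\mathcal Y$, we have $L_\varepsilon(\theta;\mathbf E_q[Y])\le\kappa\varepsilon\,\mathrm{KL}(q\,\|\,p_\theta)$. In particular, $p_\theta(y)\le\exp(-L_\varepsilon(\theta;y)/(\kappa\varepsilon))$.*

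*(iv) If the noise is regular and $\mathcal C$ has non-empty interior, then $\Omega$ is $C^2$ on that interior and $\nabla^2\Omega(y_\varepsilon^*(\theta))\preceq\kappa\,\Sigma_\theta^{-1}$.*

As $\kappa\to\infty$, inequality (1) reduces to convexity. The next result shows that even its local consequence (ii) requires constants of the stated size.

**Proposition 2.2.**

- *Fix the noise and $r>0$. Suppose that (ii) holds with one finite $\kappa$ for all polytopes with non-empty interior and $R\le r$. Then, for every unit vector $v$,*
$$\kappa\ \ge\ 2r\,h(\langle v,Z\rangle)\ \ge\ r\sqrt{\operatorname{Var}\langle v,Z\rangle}.$$
- *Fix any polytope and take standard Gaussian noise. If (ii) holds for all $\theta$, then $\kappa\ge\Lambda$.*

For independent coordinates, the condition $h<\infty$ is thus necessary and sufficient, and the best constant over polytopes of radius $R$ lies in $[2hR,6hR]$. For Gaussian noise, the best constant of each polytope lies in $[\Lambda,2\Lambda]$. Case (c) is optimal up to a universal factor by the Kannan-Lovász-Simonovits inequality, which states that $C_P\le C\|\operatorname{Cov}Z\|_{\rm op}$ for log-concave $Z$, with $C$ universal (see Bizeul et al., 2026). We use that inequality nowhere else.

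*Remark 1.* Student noise with two or more degrees of freedom is regular, so regularity alone does not give (1). Theorem 2.1 nevertheless implies $J_\theta\succ0$ for every regular noise when $\mathcal C$ has non-empty interior. Indeed, let $\mu_0$ be uniform on a cube so large that, at $\theta$, every vertex has positive probability under $\mu_0$. Then $\mu\ge c\mu_0$ for some $c>0$, so $F_\varepsilon^{\mu}-cF_\varepsilon^{\mu_0}$ is convex, and (i) applies to $\mu_0$.

## 3 Jacobians of soft maximizers

For regular noise, integration by parts gives $J_\theta=\mathbf E[y^*(\theta+\varepsilon Z)\nabla\nu(Z)^\top]/\varepsilon$, which is continuous in $\theta$ (see Berthet et al., 2020, Proposition 3.1). The usual Cramér-Rao argument then complements Theorem 2.1 with an upper bound.

**Proposition 3.1.** *Let the noise be regular, and let $\mathcal I$ be the largest eigenvalue of $\mathbf E[\nabla\nu(Z)\nabla\nu(Z)^\top]$. Under (1),*
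$$\frac1\kappa\,\Sigma_\theta\ \preceq\ \varepsilon J_\theta\ \preceq\ \sqrt{\mathcal I}\;\Sigma_\theta^{1/2}.$$
*In particular, $\Lambda\le R\sqrt{\mathcal I}$.*

The layer therefore loses sensitivity in a direction $u$ exactly when the decision $\langle u,Y\rangle$ becomes nearly deterministic. The matrix $\Sigma_\theta$ can be estimated from the solver outputs of the forward pass.

**Examples.** For Gaussian noise, the constant $\kappa=2\Lambda$ can be much smaller than the radius.

*Maximum and top $k$.* At $\varepsilon=1$, the Jacobian has zero row sums. Its off-diagonal entries are nonpositive, since raising one score cannot bring another item into the selection. Its diagonal entries satisfy $\mathbf E[Y_iZ_i]\le1/\sqrt{2\pi}$. Gershgorin's theorem gives $\Lambda\le\sqrt{2/\pi}$, so $\kappa<1.6$ for all $k$ and $d$.

*Ranking.* On the permutahedron of $(1,\dots,d)$, we have $y^*(\theta)_i=1+\sum_j\mathbf 1\{\theta_i>\theta_j\}$. At $\varepsilon=1$, the Jacobian is thus a Laplacian of the complete graph with weights at most $1/(2\sqrt\pi)$, with equality at $\theta=0$. Hence $\kappa=d/\sqrt\pi$, whereas $R$ is of order $d^{3/2}$.

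*Shortest paths.* If every path has at most $m$ edges, then $D\le\sqrt{2m}$. Hence $\kappa\le2\sqrt{m/\pi}$, whatever the size of the graph.

## 4 Fast rates with Fenchel-Young losses

Inequality (1) can be rewritten as
$$\mathbf E_{Y\sim p_{\theta_0}}\Big[\exp\Big(-\frac{L_\varepsilon(\theta;Y)-L_\varepsilon(\theta_0;Y)}{\kappa\varepsilon}\Big)\Big]\le1\qquad\text{for all }\theta,\theta_0\in\mathbb R^d .$$
This is the central condition of van Erven et al. (2015). It lets us analyze the Fenchel-Young loss like a negative log-likelihood, with no bound on the scores.

**Supervised learning.** Let $\mathcal G$ be a class of functions from a set $\mathcal X$ to $\mathbb R^d$. We observe
$$y_i=y^*\big(g_0(x_i)+\varepsilon Z^{(i)}\big),\qquad i=1,\dots,n,$$
where $g_0\in\mathcal G$, and $Z^{(i)}\sim\mu$ is independent of $x_i$ and of the earlier observations. The features may be chosen adaptively. The prediction error is
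$$\mathcal E_n(g)=\frac1n\sum_{i=1}^n\big\|y_\varepsilon^*(g(x_i))-y_\varepsilon^*(g_0(x_i))\big\|^2 .$$
For $\eta\ge0$, let $N_\eta$ be the covering number of $\mathcal G$ at radius $\eta$ for the distance $\sup_x\|g(x)-g'(x)\|$.

**Proposition 4.1.** *Assume (1) and $\Lambda<\infty$. Fix $\eta\ge0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $\hat g\in\mathcal G$ whose empirical Fenchel-Young loss is at most that of $g_0$ satisfies*
$$\mathcal E_n(\hat g)\le\frac{8\kappa\Lambda\log(N_\eta/\delta)}{n}+\frac{4\Lambda D\eta}{\varepsilon}.$$

For Gaussian noise and a finite class, take $\eta=0$ and integrate the tail. The empirical minimizer then has expected error at most $16\Lambda^2(1+\log|\mathcal G|)/n$. For top-$k$ selection, this is $O((1+\log|\mathcal G|)/n)$ uniformly in $k$, $d$ and $\varepsilon$. The rate cannot be improved on any polytope.

**Proposition 4.2.** *Take standard Gaussian noise, any polytope, $\varepsilon>0$ and an integer $m\ge1$. For every large enough multiple $n$ of $m$, there are features $x_1,\dots,x_n$ and a class $\mathcal G$ of size $2^m$ such that every estimator $\hat g$ satisfies*
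$$\max_{g_0\in\mathcal G}\mathbf E[\mathcal E_n(\hat g)]\ge\frac{\Lambda^2m}{10\,n}.$$

**Unsupervised learning.** Now let $y_1,\dots,y_n$ be independent draws from $p_{\theta_0}$, and assume that $\Sigma=\Sigma_{\theta_0}$ is invertible. Berthet et al. (2020, Proposition 4.1) show that the minimizer $\hat\theta_n$ of the empirical loss is asymptotically normal, with covariance $J_{\theta_0}^{-1}\Sigma J_{\theta_0}^{-1}$. By Theorem 2.1(ii),
$$J_{\theta_0}^{-1}\Sigma J_{\theta_0}^{-1}\preceq\kappa\varepsilon J_{\theta_0}^{-1}\preceq(\kappa\varepsilon)^2\Sigma^{-1}.$$
The corresponding bound also holds for finite $n$. Let $\beta\ge1$ bound the skewness of $p_{\theta_0}$, in the sense that
$$\big|\mathbf E\langle a,Y-y_\varepsilon^*(\theta_0)\rangle^3\big|\le\beta\,(a^\top\Sigma a)^{3/2}\qquad\text{for all }a\in\mathbb R^d.$$

**Proposition 4.3.** *Assume (1), and let $n>16\beta^2d/\delta$. With probability at least $1-\delta$, the empirical loss has a minimizer, and every minimizer satisfies*
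$$\big\|\Sigma^{1/2}(\hat\theta_n-\theta_0)\big\|\le4\kappa\varepsilon\sqrt{\frac{d}{n\delta}} .$$

## 5 Conclusion

After a dimension-free change of temperature, perturbed maxima are at least as curved as log-sum-exp functions. This quantifies the strict convexity proved by Berthet et al., and gives Fenchel-Young losses guarantees of the kind known for maximum likelihood. We leave open the exact numerical constants, and the best constant of an individual polytope under non-Gaussian noise.

## A Proofs of the results

We use three standard facts. The Poincaré constant of a product is the largest of the constants of its factors. It is subadditive under convolution. Finally, a convex function $P$ on $\mathbb R^d$ with $\lambda$-Lipschitz gradient satisfies
$$P(x)-P(x')-\langle\nabla P(x'),x-x'\rangle\ge\frac1{2\lambda}\|\nabla P(x)-\nabla P(x')\|^2.\tag{2}$$

The first lemma collects classical one-dimensional facts (cf. Bobkov and Houdré, 1997).

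**Lemma A.1.** *If $h(X)\le h<\infty$, then $X$ has Poincaré constant at most $4h^2$. Moreover, there are functions $X^\eta$ of $X$, with positive $C^\infty$ densities, such that $h(X^\eta)\le h+\eta$ and $\mathbf E|X^\eta-X|\to0$ as $\eta\to0$.*

*Proof.* The function $S=\log(\Phi/(1-\Phi))$ is locally absolutely continuous on the interval $\{0<\Phi<1\}$. It maps this interval onto $\mathbb R$, and $S'\ge1/h$ almost everywhere. Thus $X=T(X_0)$, where $T=S^{-1}$ is increasing and $h$-Lipschitz, and $X_0=S(X)$ is logistic.

Let $\rho_0$ be the logistic density. The covariance of $\mathbf 1\{X_0\le s\}$ and $\mathbf 1\{X_0\le t\}$ equals $\sqrt{\rho_0(s)\rho_0(t)}\,e^{-|s-t|/2}$. For Lipschitz $f$, Hoeffding's covariance identity and Young's convolution inequality give
$$\operatorname{Var}f(X_0)=\iint f'(s)f'(t)\sqrt{\rho_0(s)\rho_0(t)}\,e^{-|s-t|/2}\,ds\,dt\le4\,\mathbf E[f'(X_0)^2].$$
Composing with $T$ proves the first claim.

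For the second, let $T_\eta(x)=\mathbf E[T(x+\eta\xi)]+\eta x$ with $\xi$ standard normal, and set $X^\eta=T_\eta(X_0)$. The map $T_\eta$ is smooth, with $\eta\le T_\eta'\le h+\eta$ and $|T_\eta(x)-T(x)|\le\eta(h+|x|)$. For $X^\eta$, the ratio $\Phi(1-\Phi)/\rho$ at the point $T_\eta(x)$ equals $T_\eta'(x)$. ∎

In the next two lemmas, $\mu$ has a positive $C^\infty$ density $e^{-\nu}$. Define
$$\mathcal A_j\phi=\partial_{jj}\phi-\partial_j\nu\,\partial_j\phi,\qquad\mathcal A=\sum_j\mathcal A_j .$$
For smooth $f$ and $\phi\in C_c^\infty$, integration by parts gives
$$\mathbf E[f\,\mathcal A_j\phi]=-\mathbf E[\partial_jf\,\partial_j\phi].\tag{3}$$
Bounding a variance by testing against $\mathcal A\phi$ is Hörmander's $L^2$ method. We use it as in Cordero-Erausquin et al. (2004), where the following density argument appears. Weighted divergences are also used by Letrouit and Manole (2026).

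**Lemma A.2.** *The space $\{\mathcal A\phi:\phi\in C_c^\infty\}$ is dense among the mean-zero functions of $L^2(\mu)$.*

*Proof.* Its elements have mean zero by (3). Let $f\in L^2(\mu)$ be orthogonal to it. By elliptic regularity, $f$ is smooth and $\mathcal Af=0$. For $\chi\in C_c^\infty$, integration by parts then gives
$$\mathbf E\|\nabla(\chi f)\|^2=\mathbf E[f^2\|\nabla\chi\|^2]+\mathbf E\langle\nabla(\chi^2f),\nabla f\rangle=\mathbf E[f^2\|\nabla\chi\|^2].$$
Take $\chi(z)=\chi_0(z/r)$ with $\chi_0=1$ near the origin, and let $r\to\infty$. This shows that $f$ is constant. ∎

The next lemma is the main estimate for cases (a) and (c). It controls the Hessian of a convex function using only a bound on its gradient.

**Lemma A.3.** *Assume (a) or (c), with the corresponding $\kappa$. For every smooth convex $G$ with $\|\nabla G\|\le R$, and every $\phi\in C_c^\infty$,*
$$\mathbf E\big[\nabla\phi^\top\nabla^2G\,\nabla\phi\big]\le\kappa\,\mathbf E[(\mathcal A\phi)^2].$$

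*Proof.* Put $A^2=\mathbf E[(\mathcal A\phi)^2]$. By (3) and the Poincaré inequality,
$$\mathbf E\|\nabla\phi\|^2=-\mathbf E[(\phi-\mathbf E\phi)\mathcal A\phi]\le A\sqrt{C_P\,\mathbf E\|\nabla\phi\|^2},$$
so $\mathbf E\|\nabla\phi\|^2\le C_PA^2$. Let $\|\cdot\|_F$ denote the Frobenius norm. For any matrix field $M$ with $\mathbf E\|M\|_F^2\le A^2$, the Cauchy-Schwarz inequality now gives
$$\big|\mathbf E\langle\nabla G,(\mathcal A\phi)\nabla\phi+M\nabla\phi\rangle\big|\le R\,\mathbf E\big[(|\mathcal A\phi|+\|M\|_F)\|\nabla\phi\|\big]\le2R\sqrt{C_P}\,A^2.\tag{4}$$
Applying (3) to $f=\partial_iG\,\partial_i\phi$ yields, for all $i$ and $j$,
$$\mathbf E[\partial_{ij}G\,\partial_i\phi\,\partial_j\phi]=-\mathbf E\big[\partial_iG\,(\partial_i\phi\,\mathcal A_j\phi+\partial_{ij}\phi\,\partial_j\phi)\big].\tag{5}$$

**Log-concave noise.** Using (3) twice, together with $\nabla\mathcal A\phi=\mathcal A\nabla\phi-\nabla^2\nu\,\nabla\phi$, gives Bochner's identity
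$$A^2=\mathbf E\|\nabla^2\phi\|_F^2+\mathbf E[\nabla\phi^\top\nabla^2\nu\,\nabla\phi].$$
The last term is nonnegative. Sum (5) over all $i,j$ and apply (4) with $M=\nabla^2\phi$.

**Independent coordinates: off-diagonal terms.** Here $\nabla^2\nu$ has no sign, so the derivatives $\partial_{ii}\phi$ are not controlled. We avoid them by treating the diagonal of $\nabla^2G$ separately.

For $i\ne j$, the operators $\partial_j$ and $\mathcal A_i$ commute. Two uses of (3) give $\mathbf E[\mathcal A_i\phi\,\mathcal A_j\phi]=\mathbf E[(\partial_{ij}\phi)^2]$. Hence
$$A^2=\sum_i\mathbf E[(\mathcal A_i\phi)^2]+\sum_{i\ne j}\mathbf E[(\partial_{ij}\phi)^2].\tag{6}$$
Define $M_{ij}=\partial_{ij}\phi$ for $i\ne j$, and $M_{ii}=-\mathcal A_i\phi$. Then $\mathbf E\|M\|_F^2=A^2$ by (6), and $C_P\le4h^2$ by Lemma A.1. Summing (5) over $i\ne j$ and applying (4), we obtain
$$\sum_{i\ne j}\mathbf E[\partial_{ij}G\,\partial_i\phi\,\partial_j\phi]=-\mathbf E\langle\nabla G,(\mathcal A\phi)\nabla\phi+M\nabla\phi\rangle\le4hRA^2.$$

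**Independent coordinates: diagonal terms.** Fix all coordinates except the $i$-th, and let $\mathbf E_i$ denote expectation over $Z_i$. Since $(\rho_i\,\partial_i\phi)'=\rho_i\,\mathcal A_i\phi$ and $\mathbf E_i[\mathcal A_i\phi]=0$, we have
$$\rho_i(t)\,\partial_i\phi(t)=\mathbf E_i\big[\mathcal A_i\phi\,(\mathbf 1\{Z_i\le t\}-\Phi_i(t))\big].$$
By Cauchy-Schwarz, for every $t$,
$$\rho_i(t)\,(\partial_i\phi(t))^2\le\frac{\Phi_i(t)(1-\Phi_i(t))}{\rho_i(t)}\,\mathbf E_i[(\mathcal A_i\phi)^2]\le h\,\mathbf E_i[(\mathcal A_i\phi)^2].$$
Also, $\partial_{ii}G\ge0$ and $\int\partial_{ii}G\,dt\le2R$. Therefore
$$\mathbf E[\partial_{ii}G\,(\partial_i\phi)^2]\le2hR\,\mathbf E[(\mathcal A_i\phi)^2].$$
By (6), the diagonal terms sum to at most $2hRA^2$. The total is at most $6hRA^2$. ∎

*Proof of Theorem 2.1.* By scaling, it suffices to prove (1) for $\varepsilon=1$. Translating $\mathcal Y$ by $c$ adds $\langle u,c\rangle$ to both sides, so we may assume that $\|y\|\le R$ on $\mathcal Y$.

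**Cases (a) and (c): a variance inequality.** Assume first that $\mu$ has a positive $C^\infty$ density. As in entropic transport (Delalande, 2022), we soften the maximum and give each point its own score. For $\tau>0$ and $\psi\in\mathbb R^{\mathcal Y}$, set
$$G_\psi(z)=\tau\log\sum_{y\in\mathcal Y}e^{(\psi_y+\langle y,z\rangle)/\tau},\qquad K(\psi)=\mathbf E[G_\psi(Z)].$$
Let $\pi_z$ be the distribution on $\mathcal Y$ proportional to the summands, and let $\bar\pi=\mathbf E[\pi_Z]$. The function $G_\psi$ is smooth and convex, with $\|\nabla G_\psi\|\le R$. For $g\in\mathbb R^{\mathcal Y}$,
$$\langle\nabla K(\psi),g\rangle=\mathbf E_{\bar\pi}[g],\qquad Q(g):=g^\top\nabla^2K(\psi)\,g=\frac1\tau\,\mathbf E[\operatorname{Var}_{\pi_Z}(g)].$$

Let $f(z)=\mathbf E_{\pi_z}[g]$, a bounded smooth function. For any vector $v$,
$$\langle\nabla f(z),v\rangle=\frac1\tau\operatorname{Cov}_{\pi_z}(g,\langle Y,v\rangle),\qquad v^\top\nabla^2G_\psi(z)\,v=\frac1\tau\operatorname{Var}_{\pi_z}\langle Y,v\rangle .$$
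Take $v=\nabla\phi(z)$, and apply Cauchy-Schwarz under $\pi_z$ and then under $\mu$. With (3) and Lemma A.3, this gives
$$\big(\mathbf E[f\,\mathcal A\phi]\big)^2=\big(\mathbf E\langle\nabla f,\nabla\phi\rangle\big)^2\le Q(g)\,\mathbf E[\nabla\phi^\top\nabla^2G_\psi\nabla\phi]\le\kappa\,Q(g)\,\mathbf E[(\mathcal A\phi)^2].$$
Lemma A.2 then yields $\operatorname{Var}f(Z)\le\kappa Q(g)$. By the law of total variance, for all $\psi$ and $g$,
$$\operatorname{Var}_{\bar\pi}(g)\le(\kappa+\tau)\,Q(g).\tag{7}$$

**Cases (a) and (c): from variance to exponential moments.** This step is analogous to the link between curvature and mixability in van Erven et al. (2012). Let $k=\kappa+\tau$ and $b_y=e^{\langle u,y\rangle/k}-1$. For $s\in[0,1]$, define
$$\psi_y(s)=\langle\theta,y\rangle+k\log(1+sb_y),\qquad\ell(s)=K(\psi(s))/k .$$
With $g_y=b_y/(1+sb_y)$, we have $\psi'=kg$ and $\psi''=-kg^2$. Write $\bar\pi_s$ for $\bar\pi$ at $\psi(s)$. Then $\ell'=\mathbf E_{\bar\pi_s}[g]$, and (7) gives
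$$\ell''=kQ(g)-\mathbf E_{\bar\pi_s}[g^2]\ge-(\ell')^2 .$$
So $e^\ell$ is convex, and $e^{\ell(1)}\ge e^{\ell(0)}(1+\ell'(0))$. Equivalently,
$$K(\psi(1))-K(\psi(0))\ge k\log\mathbf E_{\bar\pi_0}\big[e^{\langle u,Y\rangle/k}\big].$$
The two terms on the left are within $\tau\log|\mathcal Y|$ of $F_1(\theta+u)$ and $F_1(\theta)$. As $\tau\to0$, we have $\bar\pi_0\to p_\theta$, because the maximizer is almost surely unique. This proves (1) for positive smooth densities.

For general noise, approximate $Z$ in $L^1$. In case (a), apply Lemma A.1 to each coordinate. In case (c), add independent $\mathcal N(0,\eta^2I)$ noise; the resulting density is positive, smooth and log-concave, with Poincaré constant at most $C_P+\eta^2$. The perturbed maxima converge because $F$ is Lipschitz. The laws $p_\theta$ converge because $y^*$ is locally constant outside finitely many hyperplanes. Hence (1) passes to the limit.

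**Case (b).** We interpolate along the heat flow, a method described in Bakry et al. (2014), and let the temperature vary with time. For $s\in(0,1]$, set $P_s=F_{\sqrt s}$. It satisfies $\partial_sP_s=\frac12\Delta P_s$, and its gradient is $\Lambda/\sqrt s$-Lipschitz. Note that $\Lambda>0$, since $\mathcal C$ is not a point. Fix $a\in\mathbb R^d$, put $k_s=2\Lambda\sqrt s$, and define
$$W_s(x)=\frac{P_s(x+k_sa)-P_s(x)}{k_s},\qquad\Psi(s)=\mathbf E\big[\exp W_s(\theta+\sqrt{1-s}\,Z)\big].$$
Since $k_s'=\Lambda/\sqrt s$, inequality (2) with $x'=x+k_sa$ gives
$$\partial_sW_s-\tfrac12\Delta W_s=\frac{k_s'}{k_s^2}\Big[P_s(x)-P_s(x')+k_s\langle a,\nabla P_s(x')\rangle\Big]\ge\tfrac12\|\nabla W_s\|^2 .$$
The function $W_s$ is uniformly bounded. Its time derivative and first two space derivatives are bounded when $s$ stays away from 0. We may therefore differentiate under the expectation, and obtain for $0<s<1$
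$$\Psi'(s)=\mathbf E\Big[e^{W_s}\Big(\partial_sW_s-\tfrac12\Delta W_s-\tfrac12\|\nabla W_s\|^2\Big)\Big]\ge0 .$$

With $Z'$ an independent standard Gaussian vector,
$$W_s(x)=\int_0^1\mathbf E\big\langle a,y^*(x+tk_sa+\sqrt sZ')\big\rangle\,dt .$$
Almost surely, $y^*$ is constant near $\theta+Z$. Bounded convergence thus gives $\Psi(s)\to\mathbf E_{p_\theta}[e^{\langle a,Y\rangle}]$ as $s\to0$. Hence $\mathbf E_{p_\theta}[e^{\langle a,Y\rangle}]\le\Psi(1)=e^{W_1(\theta)}$. Taking $a=u/(2\Lambda)$ proves (1).

To bound $\Lambda$, let $v$ be a unit vector and let $c$ be the midpoint of the range of $\langle v,\cdot\rangle$ on $\mathcal C$. Then
$$v^\top J_\theta v=\mathbf E[(\langle v,Y\rangle-c)\langle v,Z\rangle]\le\frac D2\sqrt{\frac2\pi},$$
so $2\Lambda\le\sqrt{2/\pi}\,D$.

**Consequences of (1).** Return to general $\varepsilon$, and write $k=\kappa\varepsilon$.

(i) We follow the self-concordance argument of Bach (2010). For $u\ne0$, let $\lambda(t)$ be the cumulant generating function of $\langle u,Y-y_\varepsilon^*(\theta)\rangle/k$. This variable lies in an interval of length $b=D\|u\|/k$. Thus $|\lambda'''|\le b\lambda''$, and $\lambda''(t)\ge e^{-bt}\lambda''(0)$ for $t\ge0$. Integrating twice,
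$$\lambda(1)\ge\frac{e^{-b}+b-1}{b^2}\,\lambda''(0)\ge\frac{\lambda''(0)}{2+b},$$
where the last step is the inequality $(2+b)e^{-b}\ge2-b$. By (1), the left side of (i) is at least $k\lambda(1)$. Since $\lambda''(0)=u^\top\Sigma_\theta u/k^2$, the claim follows.

(ii) Replace $u$ by $tu$ in (i), divide by $t^2$, and let $t\to0$.

(iii) By conjugacy, inequality (1) and the Gibbs variational principle,
$$\begin{aligned}L_\varepsilon(\theta;\mathbf E_q[Y])&=\sup_u\big\{\mathbf E_q\langle u,Y\rangle-F_\varepsilon(\theta+u)+F_\varepsilon(\theta)\big\}\\&\le k\sup_a\big\{\mathbf E_q\langle a,Y\rangle-\log\mathbf E_{p_\theta}[e^{\langle a,Y\rangle}]\big\}\le k\,\mathrm{KL}(q\,\|\,p_\theta).\end{aligned}$$
Taking $q$ to be a point mass gives the bound on $p_\theta(y)$.

(iv) Every vertex has positive probability, so $\Sigma_\theta\succ0$. By (ii), the continuous Jacobian $J_\theta$ is invertible. The inverse function theorem shows that $\varepsilon\nabla\Omega=(y_\varepsilon^*)^{-1}$ is $C^1$, with derivative $J_\theta^{-1}\preceq k\Sigma_\theta^{-1}$ at $y_\varepsilon^*(\theta)$. ∎

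*Proof of Proposition 2.2.* Take $\varepsilon=1$, and complete $v=v_1$ to an orthonormal basis $(v_j)$. Consider the box $\mathcal C=\sum_j[-r_j,r_j]v_j$, where all $r_j>0$ and $\sum_jr_j^2=r^2$. If $\Phi_j$ is the distribution function of $-\langle v_j,Z\rangle$, then
$$y_1^*(\theta)=\sum_jr_j\big(2\Phi_j(\langle\theta,v_j\rangle)-1\big)v_j .$$
For $j\ge2$, fix $\langle\theta,v_j\rangle$ at a point where $\Phi_j$ is differentiable. Property (ii) in the direction $v$ then gives, almost everywhere,
$$2r_1\Phi_1'\ge4r_1^2\,\Phi_1(1-\Phi_1)/\kappa .$$
As $h$ is invariant under a change of sign, $\kappa\ge2r_1h(\langle v,Z\rangle)$. Let $r_1\to r$. The second inequality follows from $\operatorname{Var}X\le4h(X)^2$, given by Lemma A.1.

For Gaussian noise, let $v$ be a unit eigenvector of $J_\theta$ with eigenvalue $\lambda$. Then $\lambda=\operatorname{Cov}(\langle v,Y\rangle,\langle v,Z\rangle)$. Cauchy-Schwarz and (ii) give $\lambda^2\le v^\top\Sigma_\theta v\le\kappa\lambda$. Hence $\Lambda=\sup_\theta\|J_\theta\|_{\rm op}\le\kappa$. ∎

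*Proof of Proposition 3.1.* The lower bound is Theorem 2.1(ii). Since $\mathbf E[\nabla\nu(Z)]=0$,
$$\varepsilon\,u^\top J_\theta v=\operatorname{Cov}\big(\langle u,Y\rangle,\langle v,\nabla\nu(Z)\rangle\big)\le\sqrt{\mathcal I\,u^\top\Sigma_\theta u}\;\|v\| .$$
Thus $\varepsilon^2J_\theta^2\preceq\mathcal I\Sigma_\theta$, and the upper bound follows because the matrix square root is monotone. The bound on $\Lambda$ follows from $\Sigma_\theta\preceq R^2I$. ∎

*Proof of Proposition 4.1.* We adapt the square-root likelihood argument of density estimation (see Zhang, 2006). Let $k=\kappa\varepsilon$ and $\theta_i=g_0(x_i)$. For a function $g$, put $u_i=g(x_i)-\theta_i$ and
$$T_i(g)=\langle u_i,y_i\rangle-2F_\varepsilon(\theta_i+u_i/2)+2F_\varepsilon(\theta_i).$$
By (1) applied to $u_i/2$, the conditional expectation of $e^{T_i(g)/(2k)}$ given $x_i$ and the past is at most 1. Apply Markov's inequality to the product of these variables, and take a union bound over an $\eta$-cover. As a function of $u_i$, the quantity $T_i$ is $D$-Lipschitz. So with probability at least $1-\delta$,
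$$\sum_iT_i(g)\le2k\log(N_\eta/\delta)+nD\eta\qquad\text{for all }g\in\mathcal G .$$

On the other hand,
$$T_i(g)=L_\varepsilon(\theta_i;y_i)-L_\varepsilon(\theta_i+u_i;y_i)+\big[F_\varepsilon(\theta_i+u_i)+F_\varepsilon(\theta_i)-2F_\varepsilon(\theta_i+u_i/2)\big].$$
Apply (2) at the midpoint $x'=\theta_i+u_i/2$, once with each endpoint as $x$, and add. This shows that the bracket is at least
$$\frac{\varepsilon}{4\Lambda}\big\|y_\varepsilon^*(\theta_i+u_i)-y_\varepsilon^*(\theta_i)\big\|^2 .$$
For $g=\hat g$, the loss differences have a nonnegative sum. Hence $\sum_iT_i(\hat g)\ge n\varepsilon\,\mathcal E_n(\hat g)/(4\Lambda)$, which proves the claim. ∎

*Proof of Proposition 4.2.* We use Assouad's method. Choose $\theta$ and a unit vector $v$ with $\|\nabla^2F_1(\theta)v\|>0.9\Lambda$, and let $t=\sqrt{m/n}$. For large $n$,
$$\gamma:=\|y_1^*(\theta+tv)-y_1^*(\theta)\|\ge0.9\,\Lambda t .$$
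Let $\mathcal X=\{1,\dots,m\}$, with each feature observed $n/m$ times. Let $\mathcal G$ consist of all maps from $\mathcal X$ to $\{\varepsilon\theta,\varepsilon(\theta+tv)\}$, and draw $g_0$ uniformly from $\mathcal G$.

Fix a feature $x$. The data at the other features are independent of $g_0(x)$ and of the data at $x$. By data processing, the two possible laws of the data at $x$ have relative entropy at most $(n/m)t^2/2=1/2$. By Pinsker's inequality, they share at least half of their mass. The squared distances from any prediction to the two possible means sum to at least $\gamma^2/2$. The Bayes risk at $x$ is therefore at least $\gamma^2/8\ge\Lambda^2m/(10n)$. Averaging over $x$ concludes the proof. ∎

*Proof of Proposition 4.3.* Let $k=\kappa\varepsilon$ and $\bar y=y_\varepsilon^*(\theta_0)$. Set $\xi=\frac1n\sum_iy_i-\bar y$ and $\zeta=\|\Sigma^{-1/2}\xi\|$.

Take $a\in\mathbb R^d$ with $t=\|\Sigma^{1/2}a\|\le1/\beta$. Since $e^x\ge1+x+x^2/2+x^3/6$ on $\mathbb R$, and $t\le1$,
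$$\log\mathbf E_{p_{\theta_0}}\big[e^{\langle a,Y-\bar y\rangle}\big]\ge\log(1+t^2/3)\ge t^2/4 .$$
By (1), the empirical loss at $\theta_0+ka$ minus its value at $\theta_0$ is
$$F_\varepsilon(\theta_0+ka)-F_\varepsilon(\theta_0)-k\langle a,\bar y+\xi\rangle\ge kt\,(t/4-\zeta).$$
Suppose that $4\zeta<1/\beta$. The right side is then positive for every $t\in(4\zeta,1/\beta]$. The empirical loss is convex, so it attains its minimum, and every minimizer satisfies $\|\Sigma^{1/2}(\hat\theta_n-\theta_0)\|\le4k\zeta$.

Finally, $\mathbf E[\zeta^2]=d/n$. By Markov's inequality, $\zeta\le\sqrt{d/(n\delta)}<1/(4\beta)$ with probability at least $1-\delta$. ∎
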